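# Automata Cascades: Growth Rates of Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascades of $d$ automata drawn from a fixed finite library can be learned from $O(d\log d)$ examples. This bound is due to Ronca, Knorozova, and De Giacomo. We determine what can replace it for a particular library, at fixed accuracy and with no limit on string length. Call a nondecreasing function $f$ *certifiable* if the inequality $k\le f(d)$ can be recognised in nondeterministic space $d\cdot 2^{O(k)}$. When each component reads one signal, the possible sample complexities are, up to constant factors, exactly the certifiable functions that are $O(d)$. When each component reads two or more signals, every certifiable function that is $O(d\log d)$ occurs, and among rates $\Omega(\log\log d)$ nothing else does. Flip-flops suffice as components. With two signals per component, adding one component can raise the sample complexity from $O(\log^* d)$ to $\Omega(d\log d)$, and it is undecidable whether a library has bounded sample complexity or attains $d\log d$.

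## 1 Introduction

An automata cascade is an acyclic network of small automata. Ronca, Knorozova, and De Giacomo (2023) proposed cascades as hypotheses for learning. They showed that, once the available components and the number of signals read by each are fixed, cascades of $d$ components have sample complexity $O(d\log d)$. The proof counts cascades and ignores what the components do.

One may hope that a closer look at the components gives better bounds. There might be a short list of possible rates, with a test that assigns a rate to each library. One might at least expect each new component to have a small cost, or the number of distinct functions to predict the amount of data needed.

We show that none of these hopes is justified. For components reading at least two signals and rates $\Omega(\log\log d)$, *the known bound, monotonicity, and a bound on computational space are the only constraints on the sample complexity*. For components reading one signal we characterise all rates, however slow. Every rate in these characterisations is attained by flip-flops.

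The space constraint comes from the definition of shattering. A set of $k$ strings is shattered by $2^k$ cascades, which together have $O(d\cdot 2^k)$ bits of memory. The main work is to show that this collective memory can really be used. We make the cascades check a computation far too large for any one of them. If the computation is false, so few cascades accept it that it cannot belong to a large shattered set.

Unusual rates already occur in a classical library, which will serve as our example.

**Example 1.** The Grigorchuk automaton has five states, and it reads and writes bits. Connect up to $d$ copies in series, choosing the initial state of each freely. We will see that learning such chains has sample complexity $d^{\alpha_0+o(1)}$, with $\alpha_0\approx 0.7674$.

The proofs of our results are in the appendix.

## 2 Preliminaries

**Notation.** Logarithms are in base 2, and $\log^*$ is the iterated logarithm. We write $[i,j]$ for an interval of integers. Asymptotic statements refer to $d\to\infty$, and their constants may depend on the library.

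**Learning Theory.** A class $\mathcal F$ of binary functions *shatters* a set if it realises all labellings of that set. Its *VC dimension* $\dim(\mathcal F)$ is the largest size of a shattered set. The *sample complexity* $S(\mathcal F)$ is the least positive number of examples that suffices, under every distribution, to come within $\epsilon$ of the best risk in $\mathcal F$ with probability $1-\eta$. We fix sufficiently small constants $\epsilon$ and $\eta$. Then $S(\mathcal F)$ is within constant factors of $\max(1,\dim(\mathcal F))$, cf. (Shalev-Shwartz and Ben-David 2014).

**Automata.** A *semiautomaton* $\langle\Pi,Q,\delta,q_{\rm init}\rangle$ has a finite alphabet $\Pi$, a finite set of states $Q$, a transition function $\delta:Q\times\Pi\to Q$, and an initial state. The *flip-flop* has states $0$ and $1$, and starts in $0$. Its letter *set* leads to $1$, its letter *reset* leads to $0$, and its letter *read* preserves the state.

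## 3 Automata Cascades

We use the formalism of Ronca, Knorozova, and De Giacomo (2023), with the same finite classes available at every position.

**Definition 1.** A *library of degree $m$* consists of:

- a finite set $X$ of *signals*, with a subset $F$ of accepting signals;
- an input alphabet $\Sigma\subseteq X^a$, where $a\ge m$;
- a class $\Delta$ of semiautomata with common alphabet $\Pi$ and common states $Q$;
- a class $\Phi$ of *input functions* $X^m\to\Pi$;
- a class $\Theta$ of *output functions* $Q\times X^m\to X$.

**Definition 2.** A *cascade* of $d$ components chooses, for each $i\in[1,d]$, a semiautomaton from $\Delta$ with transition function $\delta_i$, functions $\phi_i\in\Phi$ and $\theta_i\in\Theta$, and a *dependency set* $J_i\subseteq[1,a+i-1]$ of size $m$.

On a letter $\langle x_1,\dots,x_a\rangle$, the components act in order. Component $i$, in state $q_i$, reads the tuple $v_i$ of signals $x_j$ with $j\in J_i$, sorted by index. It emits $x_{a+i}=\theta_i(q_i,v_i)$ and moves to $\delta_i(q_i,\phi_i(v_i))$. A nonempty string is accepted if $x_{a+d}\in F$ on its last letter.

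We write $\mathcal C_d$ for the class of binary functions implemented by the cascades of $d$ components.

### 3.1 Existing Sample Complexity Results

A cascade can be described in $O(d\log d)$ bits, most of which specify the dependency sets. This gives the following bound, which is Corollary 1 of the cited paper.

**Theorem 1** (Ronca, Knorozova, and De Giacomo 2023). *Every library satisfies $S(\mathcal C_d)\in O(d\log d)$.*

**Example 2.** The chains of Example 1 come from a library of degree 1. Its class $\mathcal C_d$ is in bijection with the ball of radius $d$ in the first Grigorchuk group. Hence $\log|\mathcal C_d|=d^{\alpha_0+o(1)}$, by (Bartholdi 1998; Erschler and Zheng 2020).

The sections of a group element of length $n$ have length at most $(n+1)/2$ (Grigorchuk 1984). So distinct functions of $\mathcal C_d$ differ on one of the $O(d)$ strings of length at most $\log d+O(1)$. Sauer's lemma then gives
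$$\log|\mathcal C_d|\,/\,O(\log d)\le\dim(\mathcal C_d)\le\log|\mathcal C_d|,$$
and thus $S(\mathcal C_d)=d^{\alpha_0+o(1)}$.

In this example, counting functions instead of descriptions gives almost the right answer. We will see that this fails in general.

## 4 Growth Rates of Sample Complexity

**Definition 3.** A nondecreasing function $f$ from the positive integers to themselves is *certifiable* if, for some constant $c$, a nondeterministic Turing machine recognises
$$\{\langle d,k\rangle \mid 1\le k\le f(d)\}$$
in space $O(d\cdot 2^{ck})$.

Every nondecreasing function computable in space $O(d)$ is certifiable. For nondecreasing $f\in\Omega(\log d)$, being certifiable is equivalent to being computable in deterministic space $2^{O(f(d))}$. In one direction, apply Savitch's theorem for $k=1,\dots,f(d)+1$. In the other, suppose that $f(d)$ is computed in space $2^{cf(d)}$. Run this computation, and accept $\langle d,k\rangle$ if it exceeds space $2^{ck}$ or returns a value of at least $k$.

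### 4.1 Results for Finite Libraries

Let $B_1(d)=d$, and let $B_m(d)=d\log d$ for $m\ge2$. The first theorem lists the constraints.

**Theorem 2.** *For a library of degree $m$, the function $f(d)=\max(1,\dim(\mathcal C_d))$ is nondecreasing and $O(B_m(d))$. It is certifiable if $m=1$ or $f\in\Omega(\log\log d)$.*

Our main result is the converse.

**Theorem 3.** *Let $m\ge1$, and let $f\in O(B_m(d))$ be certifiable. There is a library of degree $m$ such that*
$$S(\mathcal C_d)\in\Theta(f(d))\qquad\text{and}\qquad\log|\mathcal C_d|\in\Theta(B_m(d)).$$
*Its only semiautomaton is the flip-flop, and it has one input function. It has two output functions if $m\ge2$, and four if $m=1$.*

Together, the two theorems give the characterisation.

**Theorem 4.** *Let $g$ be a positive function, and assume that $m=1$ or $g\in\Omega(\log\log d)$. Some library of degree $m$ has $S(\mathcal C_d)\in\Theta(g(d))$ if and only if $g$ is within constant factors of a certifiable function that is $O(B_m(d))$.*

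### 4.2 Cascades as Verifiers

Theorem 3 rests on two lemmas. Fix $m$. For $d\ge8$, put $r_d=\lfloor d/4\rfloor$. Put $\lambda_d=1$ if $m=1$, and $\lambda_d=\lfloor\log r_d\rfloor$ otherwise. A *seed* for $d$ is a binary string of length
$$\Lambda_d=r_d\lambda_d\in\Theta(B_m(d)).$$

**Definition 4.** A *verifier* is a deterministic Turing machine with one binary work tape. It has read-only access to a number $d$ and a seed $w$ for $d$. It reads a binary word $x$ from left to right, and may accept before reaching its end. An attempt to read beyond the end counts as rejection.

The first lemma turns a verifier into a library. It accounts for every cascade over the library, however its components are chosen and connected.

**Lemma 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $V$ be a verifier using at most $\gamma d$ cells for all large $d$. Then one can construct a library of degree $m$, with classes $\Delta,\Phi,\Theta$ as described in Theorem 3, together with functions $h_{e,w}$ indexed by $e\ge8$ and seeds $w$ for $e$, and a map $\operatorname{pub}:\Sigma^+\to\{0,1\}^*$, such that:*

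*(i) Apart from the zero function, $\mathcal C_d$ consists of the functions $h_{e,w}$ with $e\le d$.*

*(ii) If $h_{e,w}(s)=1$, then $V$ accepts $\langle e,w,\operatorname{pub}(s)\rangle$.*

*(iii) For all large $e$ and every word $x$, there is one string $s$ such that, for all seeds $w$, we have $h_{e,w}(s)=1$ exactly when $V$ accepts $\langle e,w,x\rangle$.*

The second lemma checks the claim $k\le f(d)$. The number of seeds that can be fooled depends on $k$ only, although there are $2^{\Lambda_d}$ seeds.

**Lemma 2.** *Let $f$ be certifiable. There are a constant $C$ and a deterministic procedure that, given $d$, $k\in[1,\Lambda_d]$, and a seed, reads a word from left to right and passes or fails it. For all large $d$:*

*(i) It uses at most $\gamma d/2$ binary cells, and all seeds that pass a given word stop reading at the same position.*

*(ii) If $k\le f(d)$, some word is passed by every seed.*

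*(iii) If $k>f(d)$, every word is passed by at most $2^{Ck}$ seeds.*

To obtain Theorem 3, we let a string query a $K$-bit seed only if it also certifies $k\le f(d)$ for every $k\le K$.

### 4.3 Implications of the Results

The following corollaries hold at every degree $m\ge2$. All their libraries consist of the flip-flop, one input function, and two output functions, and they all implement $2^{\Theta(d\log d)}$ distinct functions. So they cannot be told apart by counting descriptions, nor by the order of $\log|\mathcal C_d|$.

**Corollary 1.** *Each of the rates $1$, $\log^*d$, $\log d$, $d^\alpha$ for rational $\alpha\in(0,1]$, $d\log\log d$, and $d\log d$ is the order of the sample complexity of some library.*

In particular, Theorem 1 is tight in the worst case. Moreover, a single component can account for the whole bound.

**Corollary 2.** *There is a library such that, along an infinite sequence of values of $d$,*
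$$S(\mathcal C_{d-1})\in O(\log^*d)\qquad\text{and}\qquad S(\mathcal C_d)\in\Omega(d\log d).$$

No algorithm identifies the libraries for which Theorem 1 can be improved.

**Corollary 3.** *Given a library whose sample complexity is promised to be either $O(1)$ or $\Theta(d\log d)$, it is undecidable which case holds.*

Even for one fixed library, a large improvement can be out of reach of every efficiently computable bound.

**Corollary 4.** *There is a library with the following property. Let $U$ be any integer-valued function, computable in space polynomial in $d$, with $S(\mathcal C_d)\in O(U(d))$. Then, along an infinite sequence of values of $d$,*
$$S(\mathcal C_d)\in O(\log^2d)\qquad\text{and}\qquad U(d)\in\Omega(d\log d).$$

The construction uses three freedoms of the model. The finite alphabets $X$ and $\Sigma$ depend on $f$, and some signals are unavailable as external inputs. Components output more than their state, so the cascades are not *simple* in the sense of the original paper. Finally, the shattered strings are very long.

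## 5 Related Work

Our starting point is the upper bound of Ronca, Knorozova, and De Giacomo (2023), who give no lower bound in terms of $d$. For unstructured automata with $n$ states over a fixed alphabet of at least two letters, the dimension is $\Theta(n\log n)$ (Ishigami and Tani 1997).

The closest result in form is by Hanneke, Mehalel, and Moran (2026). For end-to-end autoregressive learning, they realise every monotone subadditive rate as a function of the generation length. Their condition is only sufficient, and their base class need not have a finite description. Our libraries are finite, our conditions are necessary and sufficient in the stated ranges, and our rates need not be subadditive.

Sonoda et al. (2025) fix a class of layers and vary the depth. They bound the estimation error by the metric entropy of the set of compositions, with a converse for Rademacher complexity under a separation assumption. Theorem 3 shows how far the number of compositions and the sample complexity can diverge for cascades.

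At degree 1, counting cascades is closely related to the growth of automaton semigroups, whose finiteness is undecidable (Gillibert 2014). Corollary 3 concerns a different property, since both of its cases have $2^{\Theta(d\log d)}$ functions. Describing an asymptotic invariant through computational complexity has a precedent in the work of Sapir, Birget, and Rips (2002) on Dehn functions.

Our proofs borrow three ideas. Kozen (1977) makes several automata check a computation jointly. Lipton (1990) compares consecutive configurations by fingerprints. The second case of Lemma 2 adapts the designs of Nisan and Wigderson (1994) and the reconstruction argument behind the extractor of Trevisan (2001).

## 6 Conclusion

A general improvement of the $O(d\log d)$ bound must restrict the components or the strings. It remains open which rates occur for simple cascades, and which occur on strings of polynomial length. At degree $m\ge2$, we also leave open whether certifiability is necessary for rates that are not $\Omega(\log\log d)$. There, our necessary condition allows an extra factor $\log d$ of space.

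## A Proofs

### A.1 Proof of Theorem 2 (Constraints on the Rates)

Inserting an unused first component shows that $\mathcal C_d\subseteq\mathcal C_{d+1}$. Hence $f$ is nondecreasing.

Every cascade has a description of $O(d(1+\log d))$ bits. If $m=1$, only the path from the external input to the last component matters, and it has a description of $O(d)$ bits. Thus $\dim(\mathcal C_d)\le\log|\mathcal C_d|\in O(B_m(d))$.

To recognise $k\le f(d)$, accept if $k=1$. Otherwise, guess a description of a cascade $C_v$ for each $v\in\{0,1\}^k$. For each $i\in[1,k]$, guess a string letter by letter, run all the cascades on it, and check that each $C_v$ returns $v_i$. The strings are not stored. The space is $O(2^kd)$ if $m=1$, which settles that case. In general it is $O(2^kd(1+\log d))$.

If $f\in\Omega(\log\log d)$, choose an integer $c$ with $\log d\le2^{cf(d)}$ for all $d$. When $2^{ck}\le\log d$, we have $k\le f(d)$ and accept at once. Otherwise, the procedure above uses space $O(d\cdot2^{(c+1)k})$. ∎

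### A.2 Proof of Lemma 1 (From a Verifier to a Library)

The cascade will run a finite-state controller $P$ that simulates $V$. Information cannot travel backwards in a cascade, so the input string announces the moves of $P$ and the cascade checks them. Different seeds need different moves, so announcements can be addressed to a single seed.

**Roles.** A signal is a *packet* holding a command, a role, and finitely many auxiliary bits. We take $a=m$. There is one input letter per command. It consists of $m$ copies of a packet with that command and the role *tap*. The roles are, in order,
$$\text{tap},\ \text{name},\ \text{select},\ \text{control}_1,\dots,\text{control}_t,\ \text{tape},\ \text{alarm},\ \text{dead},$$
where $t$ is a constant fixed below.

The *main input* of a component is its dependency of largest index. If $m\ge2$, its *side input* is the dependency of second largest index. Other dependencies are ignored.

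A component plays the role written in its main input, and forwards that packet with the same command. The two output functions differ only in the role they write. For tap, name, and tape components, one function repeats the role and the other writes the next role. For other components, both write the next role, with dead followed by dead. Only an alarm component can emit an accepting packet.

Following main inputs backwards from the last component gives a path, which we call the *spine*. The cascade implements the zero function unless the roles on the spine are
$$\text{tap}^n\ \text{name}^r\ \text{select}\ \text{control}_1\cdots\text{control}_t\ \text{tape}^L\ \text{alarm}$$
for some $n,r,L\ge1$. Assume this form from now on, and let $e=n+r+t+L+2$.

**Registers.** The tap, name, and tape components form three shift registers. Each register has a carry bit in the packet, initialised by the command. A component of that register always replaces the carry by its own old state. During a shift, it also stores the carry it received. Later components therefore see the last bit of each register.

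Write $\tau_1,\dots,\tau_n$ for the tap states and $\nu_1,\dots,\nu_r$ for the name states. A *register action* does nothing, clears both $\tau$ and $\nu$, or shifts a given bit into one of them. All tap components at distance $j$ from the external input, measured along main inputs, have the same state $\tau_j$. This includes components off the spine, for which $j$ may exceed $n$.

**The probe.** Suppose that $m\ge2$. Every packet has a *side bit*. It equals the old state of the sender if the sender is a tap component, and it is $0$ in all other packets. For the $i$-th name component of the spine, put $p(i)=j$ if its side input is a tap component at distance $j$. Otherwise put $p(i)=\infty$, with $\tau_\infty=0$.

Suppose that $m=1$. The first two tap components, recognised by a saturating counter in the packet, copy their states into two extra bits, which are initially $0$. Each output function comes in two variants, which make a name component use one or the other of these bits. This defines $p(i)\in\{1,2\}$.

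In both cases, the name components accumulate in the packet the bit
$$\mathrm{probe}=\bigvee_{i=1}^r\big(\nu_i\wedge\tau_{p(i)}\big).$$
*Experiment $\langle i,j\rangle$* clears the two registers, shifts a single $1$ to position $i$ of $\nu$ and to position $j$ of $\tau$, and reads the probe. It returns $1$ exactly when $p(i)=j$.

Call the spine *canonical* if $e\ge8$, $r=r_e$, $n=2^{\lambda_e}+1$, and $p(i)\le n-1$ for all $i$. The values $p(i)-1$, written in binary, then form a seed $w$ for $e$.

**The controller.** The control components store the state of $P$ and an input buffer, which is empty or holds one bit. The initial state and the empty buffer are encoded by zeros. A move of $P$ observes its state, the buffer, the probe, and the last bits of the three registers. It changes the state, performs a register action, shifts one bit into the tape, and may empty the buffer.

The tape is a queue of fixed length $L$, initially all zeros. By sending a single $1$ around it, $P$ finds $L$ modulo a fixed block size. It then treats the queue as a circular tape of blocks, each holding a data bit and marks for the head and the origin. A constant number of blocks are kept in the state of $P$, so that either head movement takes one rotation. Thus $P$ can determine $L$ and simulate a Turing machine with $\lfloor L/c_0\rfloor$ binary cells, for an absolute constant $c_0$.

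The controller does the following, rejecting if it runs out of space.

1. It measures $n$ and $r$, by clearing the registers and sending a single $1$ through each.
2. It computes $e$, and uses experiments to check that the spine is canonical. If not, it rejects.
3. It simulates $V$ on $e$ and $w$. It obtains bits of $w$ by fresh experiments, and takes bits of $x$ from the buffer.

Hard-wiring $t$ into $P$ multiplies its number of states by $O(t)$. So we can choose $t$ large enough that $t$ bits hold the state and the buffer. A canonical spine has $L\ge e/2-O(1)$, and the simulation needs $\gamma e+O(\log e)$ cells. For a small absolute constant $\gamma$, there is enough space for all large $e$.

A state of $P$ is *resting* if it is the initial state, a halting state, or a state that takes a bit from the buffer. In the last case, no move is available while the buffer is empty. Other states neither use nor change the buffer. The controller never rests during a measurement or an experiment.

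**Commands.** Each command has an effect and a guard. Below, $\mu$ ranges over the entries of the transition table of $P$. An entry lists the observations and the resulting move.

| Command | Effect | Guard |
|---|---|---|
| $\mathrm{input}(b)$ | Write $b$ into the buffer. | The buffer is empty, or $P$ has halted. |
| $\mathrm{move}(\mu)$ | Perform the register action of $\mu$. If select is $1$, update control and tape as $\mu$ prescribes. | Select is $0$, or the observations in $\mu$ are correct. |
| $\mathrm{act}(\alpha)$ | Perform the register action $\alpha$. | $P$ is resting. |
| $\mathrm{wake}$ | Set select. | $P$ is resting. |
| $\mathrm{test}$ | Reset select if the probe is $0$. | $P$ is resting. |

The select and control components copy their old states into the packet. Every update in the table is determined by the packet that the updated component receives. Hence one input function, with values set, reset, and read, implements all updates.

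The packet reaching the alarm contains everything needed to evaluate the guard. The alarm is set when a guard fails, and is never reset. It emits an accepting packet exactly when its old state is $0$ and the old state of $P$ is accepting. Let $\operatorname{pub}(s)$ be the sequence of bits in the input commands of $s$.

**Proof of (i) and (ii).** Consider a run in which no guard has failed. The state of $P$ and the tape change only through its own moves. Until $P$ halts, the buffer delivers the bits of $\operatorname{pub}(s)$ in order and without loss.

The controller can leave a resting state only when select is $1$. Until it rests again, no act, wake, or test command can occur. So select remains $1$, and every register action in that period is its own. Measurements and experiments begin by clearing the registers, and hence return correct values. Therefore, if the cascade accepts $s$, its spine is canonical and $V$ accepts $\langle e,w,\operatorname{pub}(s)\rangle$.

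Components off the spine affect it only through the bits $\tau_{p(i)}$. So the function implemented by a canonical spine depends only on $e$ and $w$. Call it $h_{e,w}$, and put $h_{e,w}=0$ if $e$ is too small to allow $L\ge1$.

Conversely, every canonical spine can be built with exactly $e$ components. When $m\ge2$, the condition $p(i)\le n-1$ places the required side input before the main input. The remaining dependencies are external coordinates. Padding gives $h_{e,w}\in\mathcal C_d$ for all $d\ge e$. This proves (i) and (ii).

**Proof of (iii).** Fix a large $e$ and a word $x$. Let $A$ be the set of seeds with which $V$ accepts $x$.

To *address* a seed $w$, with map $p$, issue wake. Then, for each $i$, issue the act commands of experiment $\langle i,p(i)\rangle$, followed by test. Among the canonical spines of length $e$, select is now $1$ only in the one with seed $w$.

A *round* treats each $w\in A$ in turn. It addresses $w$, and then announces the moves of its controller until that controller halts or waits on an empty buffer. Let $s$ be
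$$\text{round},\ \mathrm{input}(x_1),\ \text{round},\ \dots,\ \mathrm{input}(x_{|x|}),\ \text{round},\ \mathrm{wake}.$$
Controllers with seeds in $A$ are resting during every addressing block. After each round, each of them has halted or has an empty buffer. So none of their guards fails, and $h_{e,w}(s)=1$ for $w\in A$. Since $\operatorname{pub}(s)=x$, part (ii) gives $h_{e,w}(s)=0$ for $w\notin A$. ∎

### A.3 Proof of Lemma 2 (Checking with Few Fooled Seeds)

After increasing $c$, there is a single-tape nondeterministic machine $N$ that recognises $k\le f(d)$ within $W=d\cdot2^{ck}$ cells. A configuration is a string over a fixed alphabet, with the state attached to the scanned cell.

A *transcript* is a sequence of pairs of configurations
$$\langle U_1,U_1'\rangle,\dots,\langle U_T,U_T'\rangle,$$
where the two members of a pair are written side by side, cell by cell. It is *locally correct* if $U_1$ is initial for $\langle d,k\rangle$, each $U'_i$ is a successor of $U_i$, and $U'_T$ is accepting. This can be checked in one pass with $O(\log d)$ space. If $k>f(d)$, every locally correct transcript has $U_i'\ne U_{i+1}$ for some $i$.

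Over any prime field, associate with a seed $w$ the polynomial
$$g_w(Y)=\sum_{j=1}^{\Lambda_d}w_jY^{j-1}.$$
The polynomials of two distinct seeds agree at fewer than $\Lambda_d$ points.

The procedure reads several transcripts, in a self-delimiting encoding. It checks their format and local correctness, and it tests the equalities $U'_i=U_{i+1}$ by evaluating polynomials. Only these evaluations use the seed, so all passing seeds stop at the same position. Repeating a genuine accepting computation will pass every test, which gives (ii).

For (iii), assume that $k>f(d)$. We may also assume that the word meets all checks that do not use the seed, since otherwise no seed passes it. Let $b=\lfloor\beta d\rfloor$, for a small absolute constant $\beta$ chosen below. We analyse large $d$ only, and let the procedure fail whenever its parameters are undefined.

**Case 1: $ck\le b$.** Configurations must have exactly $W$ cells, which is checked with a counter of $O(b)$ bits. Let $q$ be the least prime above $2^{3b}$. Cut the binary encoding of a configuration $U$ into $H\in O(2^{ck})$ blocks of $b$ bits. Use these as the coefficients of a polynomial $P_U$ over $\mathbb F_q$ of degree less than $H$. Distinct configurations have distinct polynomials.

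For each $y\in\mathbb F_q$ in turn, the procedure reads a transcript and checks
$$P_{U'_i}(g_w(y))=P_{U_{i+1}}(g_w(y))\quad\text{for all } i.$$
It stores a fixed number of integers of $O(b)$ bits. Arithmetic and trial division take linear space. So it uses at most $c_1b+O(\log d)$ binary cells, for an absolute constant $c_1$. Choosing $\beta<\gamma/(2c_1)$ gives (i).

For each $y$, the transcript contains a false equality. So for every passing seed, $g_w(y)$ belongs to a set of fewer than $H$ roots, and this set depends only on the word and on $y$.

Suppose that $H$ distinct seeds pass. Then at every $y$, two of their polynomials agree. This can happen at no more than
$$H^2\Lambda_d\in O(2^{2b}d\log d)$$
points, which is fewer than $q$. Hence fewer than $H\le 2^{O(k)}$ seeds pass.

**Case 2: $ck>b$.** Now even the position of a cell may be too long to store. Let $u=\lceil\log W/\log d\rceil$, so that $d^u\ge W$. From $b<ck$ and $k\le d\log d$, we get
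$$d\in O(k),\qquad u\log d\in O(k),\qquad u\in O(d).$$
Let $\ell=\lceil5\log d\rceil$, and let $q$ be the least prime above $2^\ell$.

*Addresses.* Genuine configurations are padded to $d^u$ cells. A pair of configurations is written as a sequence of records $\langle\sigma,\sigma',\alpha,\alpha^+\rangle$. Here $\sigma$ and $\sigma'$ are the two symbols of a cell, and the alphabet of symbols is embedded in $\mathbb F_q$. The addresses $\alpha,\alpha^+\in[0,d-1]^u$ are numbers in base $d$, with their digits interleaved, least significant first.

Without using the seed, the procedure checks that:

- $\alpha^+=\alpha+1\pmod{d^u}$ in every record;
- $\alpha=0$ in the first record of each pair;
- a record is the last of its pair exactly when $\alpha^+=0$.

Write $Z^\alpha=Z_1^{\alpha_1}\cdots Z_u^{\alpha_u}$, and consider two kinds of identities in $\mathbb F_q[Z_1,\dots,Z_u]$.

1. The monomial $Z^{\alpha^+}$ of a record equals the monomial $Z^\alpha$ of the next record.
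2. The sum of $\sigma'Z^\alpha$ over a pair equals the sum of $\sigma Z^\alpha$ over the next pair.

The first kind forces the addresses in each pair to be $0,1,\dots,d^u-1$. The second kind then forces $U'_i=U_{i+1}$. Since $k>f(d)$, some identity is false in every transcript.

*Evaluation points.* Let $\rho$ be the least prime above $d^{2/3}$, so that $\ell\le\rho$ and $u\le\rho^2$. Put $G=[0,\ell-1]\times\mathbb F_\rho$. Let $E_1,\dots,E_u\subseteq G$ be the graphs of the first $u$ affine functions on $\mathbb F_\rho$, restricted to $[0,\ell-1]$. Each has $\ell$ points, and any two share at most one point.

For each $y\in\{0,1\}^G$ in turn, the procedure reads a transcript and tests all its identities at the point $\zeta$ given by
$$\zeta_j=g_w(y|_{E_j}),\qquad j\in[1,u].$$
Here $y|_{E_j}$ is read as an integer below $2^\ell$. Monomials are evaluated digit by digit, and each $\zeta_j$ is recomputed when needed. The space is $O(|G|+\log d)\subseteq o(d)$, which gives (i).

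*Predicting one coordinate.* For each $y$, fix a false identity in its transcript, and let $P_y$ be the difference of its two sides. This polynomial is nonzero, has degree less than $d$ in each variable, and does not depend on the seed.

For $v\in\mathbb F_q^{j-1}$, define a set $R(y,j,v)$ as follows. If $P_y(v,Z_j,\dots,Z_u)$ is the zero polynomial, the set is empty. Otherwise, it consists of the values $z$ for which $P_y(v,z,Z_{j+1},\dots,Z_u)$ is the zero polynomial. These values are roots of a nonzero polynomial in $Z_j$ of degree less than $d$, so $|R(y,j,v)|<d$.

Let $w$ be a passing seed. For each $y$ we have $P_y(\zeta)=0$. Substituting the coordinates one at a time, we find an index $j$ with
$$\zeta_j\in R\big(y,j,\langle\zeta_1,\dots,\zeta_{j-1}\rangle\big).\tag{1}$$
By averaging, there are an index $j$ and an assignment $y_0$ to $G\setminus E_j$ such that (1) holds for at least $2^\ell/u$ of the assignments $\xi$ to $E_j$.

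Once $y_0$ is fixed, each $\zeta_i$ with $i<j$ depends on at most one bit of $\xi$, namely the bit at $E_i\cap E_j$. It is therefore described by a table of two field elements. Choose such $j$ and $y_0$ for each passing seed, and call them, together with the tables, its *signature*. The number of signatures is at most
$$u\cdot2^{|G|}\cdot q^{2u}\le 2^{O(k)}.$$

*Seeds with a given signature.* A signature determines the right-hand side of (1) for every $\xi$. Call this set $R_\xi$, and let
$$R=\{\langle\xi,z\rangle\mid z\in R_\xi\}.$$
Then $|R|<d\,2^\ell$. For each seed with this signature, the graph of $g_w$ meets $R$ in at least $2^\ell/u$ points. Two such graphs share fewer than $\Lambda_d$ points. If $2ud$ seeds had the same signature, inclusion–exclusion would give
$$|R|\ \ge\ 2d\,2^\ell-2u^2d^2\Lambda_d\ >\ d\,2^\ell,$$
because $u^2d^2\Lambda_d\in O(d^5\log d)$ and $d\,2^\ell\ge d^6$. This is a contradiction. Hence at most $2ud\cdot2^{O(k)}\le 2^{O(k)}$ seeds pass. ∎

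### A.4 Proof of Theorem 3 (Realisation of the Rates)

We define a verifier $V$ with inputs $d$, $w$, and $x$. The word $x$ begins with a self-delimiting number, and $V$ rejects unless this number is $d$. The next bit selects one of two forms.

- A *naming word* continues with a seed $w'$. It is accepted exactly when $w=w'$.
- A *query word* continues with integers $1\le i\le K\le\Lambda_d$. The verifier checks that $w_i=1$, and that $w_j=0$ for all $j>K$. It then runs the procedure of Lemma 2 for $k=1,\dots,K$ on successive parts of $x$. It accepts if all these checks pass.

For large $d$, it uses $\gamma d/2+O(\log d)\le\gamma d$ cells. Take the library given by Lemma 1.

**Cardinality.** By Lemma 1(iii), applied to naming words, the functions $h_{d,w}$ are distinct for large $d$. Thus $\log|\mathcal C_d|\ge\Lambda_d\in\Omega(B_m(d))$. The matching upper bound was shown in A.1.

**Lower bound on the dimension.** Let $d$ be large and let $K=\min(f(d),\Lambda_d)$. Since $f\in O(B_m(d))$, we have $K\in\Omega(f(d))$. For each $i\in[1,K]$, form a query word with parameters $d,i,K$, using the words given by Lemma 2(ii). Lemma 1(iii) turns it into a string $s_i$. For every seed $w$ that is zero after position $K$,
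$$h_{d,w}(s_i)=w_i.$$
Hence $s_1,\dots,s_K$ are shattered.

**Upper bound on the dimension.** We show that every string $s$ is accepted by at most $2^{O(f(d))}$ functions of $\mathcal C_d$. By Lemma 1(i) and (ii), these functions have the form $h_{e,w}$, where $e\le d$ is the number at the start of $\operatorname{pub}(s)$. If $e$ is too small for Lemma 2 to apply, there are $O(1)$ of them. Otherwise there are three cases.

- A naming word is accepted by at most one seed.
- A query word with $K\le f(e)$ is accepted by at most $2^{f(e)}$ seeds.
- A query word with $K>f(e)$ must pass the check for $k=f(e)+1$. By Lemma 2(i), all accepting seeds begin this check at the same position. By Lemma 2(iii), there are at most $2^{C(f(e)+1)}$ of them.

Since $1\le f(e)\le f(d)$, the claim follows. Each member of a shattered set of size $n$ is accepted by at least $2^{n-1}$ functions. Therefore $\dim(\mathcal C_d)\in O(f(d))$. ∎

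The library can be computed from $m$, the machine $N$, and the constant $c$. Indeed, $\beta$ and $\gamma$ are absolute, and the thresholds for "large $d$" are used only in the analysis.

### A.5 Proof of Corollaries 1–4 (Implications)

**Corollary 1.** Each listed rate is within constant factors of a nondecreasing positive integer function computable in space $O(d)$. Apply Theorem 3. ∎

**Corollary 2.** Let $d_1=2$, and let $d_{j+1}$ be a tower of twos of height $d_j^2$. Put $f(1)=1$, and put $f(d)=d_j\log d_j$ for $d_j\le d<d_{j+1}$. This function is nondecreasing, $O(d\log d)$, and computable in space $O(d)$. Moreover,
$$f(d_{j+1}-1)\le d_j^2=\log^*d_{j+1}.$$
Apply Theorem 3, and take $d=d_{j+1}$. ∎

**Corollary 3.** Given a Turing machine $T$, put $f(d)=d\lceil\log(d+1)\rceil$ if $T$ halts within $d$ steps on the empty input, and $f(d)=1$ otherwise. This function is nondecreasing and computable in space $O(d)$. A machine $N$ and a constant $c$ for it can be computed from $T$, and hence so can the library of Theorem 3. Its sample complexity is $\Theta(d\log d)$ if $T$ halts, and $O(1)$ otherwise. ∎

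**Corollary 4.** Use the sequence $d_j$ from the proof of Corollary 2. Take a standard enumeration $\langle M_j,\kappa_j\rangle$ of the pairs of a deterministic Turing machine and a positive integer, in which every pair occurs infinitely often. Call $j$ *low* if a fixed universal simulation of $M_j$ on $d_j$ halts within space $2^{\log^2d_j}$ and outputs less than $(d_j\log d_j)/\kappa_j$. Define
$$f(d)=\max\Big(\{\lceil\log(d+1)\rceil^2\}\cup\{d_j\log d_j\mid j\text{ is low and }d_j\le d\}\Big).$$
This function is nondecreasing and $O(d\log d)$. Using a step counter to detect loops, it is computable in space $2^{O(\log^2d)}\le2^{O(f(d))}$. So it is certifiable, and we take its library from Theorem 3.

Let $M$ compute a bound $U$ as in the statement. Choose $\kappa$ with $f(d)\le\kappa U(d)$ for all large $d$. Consider any large $j$ with $\langle M_j,\kappa_j\rangle=\langle M,\kappa\rangle$. The simulation finishes within its space bound. If $j$ were low, we would have $f(d_j)\ge d_j\log d_j>\kappa U(d_j)$, a contradiction. So $j$ is not low, and
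$$U(d_j)\ge(d_j\log d_j)/\kappa.$$
Earlier indices contribute at most $\log^*d_j$ to $f(d_j)$. Hence $S(\mathcal C_{d_j})\in O(\log^2d_j)$. ∎
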